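# A Short Elementary Proof of the Approximation of Dynamical Systems by Continuous Time Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a short proof of the theorem of Funahashi and Nakamura that one continuous time recurrent neural network, suitably initialized, approximates all finite time trajectories of a dynamical system that stay in a given compact set. The idea is to use freely decaying hidden units as timers, each of which moves the output up or down by one small step. The proof uses no approximation theorem for feedforward networks, no Gronwall estimate, and no theory of nonlinear differential equations. It gives the network explicitly. A separate argument shows that the time constant can also be prescribed and the initial state made an affine function of the initial point.*

**Keywords**—Approximation, Continuous time recurrent neural network, Dynamical system, Trajectory, Initial state, Elementary proof.

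## 1. INTRODUCTION

The approximation theory of recurrent networks is usually built on that of feedforward networks. Cybenko (1989), Funahashi (1989), and Hornik, Stinchcombe, and White (1989) showed that one hidden layer suffices to approximate continuous mappings on compact sets. From this, Funahashi and Nakamura (1993) deduced that continuous time recurrent networks approximate finite time trajectories of dynamical systems. They approximate the vector field by a feedforward network, embed the resulting system in a higher dimensional one, and remove a bias term by taking a large time constant. Two Gronwall estimates control the errors.

The simplest earlier proofs known to us share the core of this plan: approximate the vector field, then compare two nonlinear flows. It underlies the work of Sontag (1992) on control systems, Li, Ho, and Chow (2005) on time-variant systems, and Hasani et al. (2018) on networks with varying time constants. Hanson and Raginsky (2020) extended it to infinite time for stable systems.

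Some other constructions are closer in spirit to ours. Baldi and Hornik (1996) produced trajectories by superposing oscillators. In discrete time, Bishop (2022) fed a clock and a stored initial point to a feedforward approximator, and Abadie, Hutter, and Bölcskei (2026) encoded a target function as data for a network of bounded size. Álvarez-López, Ortega, and Rossmannek (2026) approximated filters by continuous time networks, starting from stable linear systems with polynomial readouts.

The goal of this paper is to prove the theorem of Funahashi and Nakamura from elementary calculus. We use three familiar ideas:

- A Lipschitz function can be coded by equal up and down steps, as in delta modulation and in Kolmogorov and Tikhomirov (1959).
- A sum of steep sigmoids is nearly a staircase (e.g., Chen, Chen, & Liu, 1992).
- Information can be kept in the state of a network instead of its weights (e.g., Cotter & Conwell, 1990).

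What we add is that the leak term alone produces the steep sigmoids, at times set by the initial state. The vector field then never has to be approximated. To our knowledge this proof is new.

## 2. CONTINUOUS TIME RECURRENT NEURAL NETWORKS

We use the model of Funahashi and Nakamura (1993). Fix any nonconstant, bounded, nondecreasing $C^1$-function $\sigma:\mathbf R\to\mathbf R$, and let it act on vectors componentwise. A recurrent neural network is a system

$$\dot z=-\frac1\tau z+W\sigma(z), \tag{1}$$

specified by a time constant $\tau>0$ and an arbitrary square matrix $W$. There are no inputs or biases. We write $z=(u,h)$, where $u\in\mathbf R^n$ and $h\in\mathbf R^N$ are the internal states of the output units and the hidden units.

We shall only need weight matrices

$$W=\frac1\tau\begin{pmatrix}0&A\\0&0\end{pmatrix}, \tag{2}$$

with $A$ of size $n\times N$. For these, eqn (1) reduces to

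$$h(t)=e^{-t/\tau}h(0),\qquad \tau\dot u=-u+v,\qquad\text{where } v(t)=A\sigma(h(t)). \tag{3}$$

The equation for $u$ is linear with a known continuous forcing term, so each initial state gives exactly one solution, defined for all time.

## 3. APPROXIMATE REALIZATION THEOREMS

Throughout, $I=[0,T]$ with $0<T<\infty$, and $|\cdot|$ is the Euclidean norm. The first statement is Theorem 1 of Funahashi and Nakamura (1993).

**THEOREM 1.** *Let $F:D\to\mathbf R^n$ be $C^1$ on an open set $D\subset\mathbf R^n$, and let $K\subset\tilde K\subset D$ with $\tilde K$ compact. Assume that every solution of*

$$\dot x=F(x),\qquad x(0)\in K \tag{4}$$

*exists on $I$ and remains in $\tilde K$ there. Given $\varepsilon>0$, there is one network (1), with $n$ output units and finitely many hidden units, such that each solution of eqn (4) satisfies*

$$\max_{t\in I}|x(t)-u(t)|<\varepsilon \tag{5}$$

*for a suitable initial state of the network.*

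Their Theorem 2 is the case in which $K$ is compact and $\tilde K$ is the image of $I\times K$ under the flow. Their Theorem 3 and their two corollaries are contained in the next two statements.

**THEOREM 2.** *The conclusion of Theorem 1 holds with the solutions of eqn (4) replaced by any uniformly bounded, equicontinuous family of curves $x:I\to\mathbf R^n$.*

**COROLLARY.** *Let $\sigma$ be strictly increasing with range $(0,1)$, and let the curves in Theorem 2 lie in one compact subset of $(0,1)^n$. Then the conclusion also holds with the output $\sigma(u(t))$ in place of $u(t)$.*

Theorem 1 leaves the time constant and the initial state free. The original proof takes $\tau$ large and happens to give an initial state that is affine in $x(0)$. The following supplement recovers that extra property, for every $\tau$. It is not used in the other proofs.

**THEOREM 3.** *In Theorem 1, one may prescribe any $\tau>0$ and require that $u(0)=x(0)$ and $h(0)=Bx(0)+\theta$, with a matrix $B$ and a vector $\theta$ independent of the solution.*

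## 4. PRELIMINARY 1

The limits $\sigma(-\infty)$ and $\sigma(+\infty)$ are finite and distinct. Hence there is a sign $\kappa=\pm1$ for which $\Delta=\sigma(\kappa\infty)-\sigma(0)$ is nonzero. The function

$$\varphi(r)=\frac{\sigma(\kappa e^r)-\sigma(0)}{\Delta} \tag{6}$$

is nondecreasing, with $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$.

By eqn (3), a hidden unit started at $0$ has the constant output $\sigma(0)$, while one started at $\kappa e^{s/\tau}$ has the output

$$\sigma(0)+\Delta\,\varphi\!\left(\frac{s-t}{\tau}\right). \tag{7}$$

For small $\tau$, this unit is a timer that switches off at time $s$.

## 5. PRELIMINARY 2

**LEMMA.** *Let $x$ be a $C^1$-curve on $I$, and let $u$ solve eqn (3) with $u(0)=x(0)$. Then*

$$\max_I|u-x|\le\max_I|v-x-\tau\dot x|. \tag{8}$$

*Proof.* Call the right-hand side $E$. The derivative of $e^{t/\tau}(u-x)$ is $\tau^{-1}e^{t/\tau}(v-x-\tau\dot x)$. Integrating from $0$ to $t$ gives $e^{t/\tau}|u(t)-x(t)|\le(e^{t/\tau}-1)E$. Q.E.D.

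## 6. PROOF OF THE THEOREMS

***Proof of Theorem 1.*** Let $M>0$ bound both $|x|$ and $|F(x)|$ on $\tilde K$. Each coordinate of each solution of eqn (4) is then a $C^1$-function $f$ with

$$|f|\le M,\qquad|\dot f|\le M\qquad\text{on } I. \tag{9}$$

It suffices to build a network with one output unit that can follow every such $f$ with error less than $\varepsilon/\sqrt n$. Then $n$ disjoint copies of it satisfy eqn (5).

*Step 1. The network.*

Choose a positive integer $m$ so that $\delta=(T+1)/m$ satisfies $4M\delta<\varepsilon/\sqrt n$. Then choose $\tau\in(0,\delta/2]$ so small that

$$\varphi\!\left(-\frac{\delta}{2\tau}\right)\le\frac1m,\qquad \varphi\!\left(\frac{\delta}{2\tau}\right)\ge1-\frac1m. \tag{10}$$

Take $2m$ hidden units $h_k^+,h_k^-$ $(k=1,\dots,m)$, and give $A$ the entries $\pm M\delta/\Delta$, so that

$$v=\frac{M\delta}{\Delta}\sum_{k=1}^m\bigl(\sigma(h_k^+)-\sigma(h_k^-)\bigr). \tag{11}$$

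This network does not depend on $f$.

*Step 2. The initial state.*

Continue $f$ linearly on $[T,T+1]$ to the value $f(T+1)=0$. By eqn (9), it has Lipschitz constant $M$ on $[0,T+1]$. Put

$$q_k=\left\lfloor\frac{f(k\delta)}{M\delta}\right\rfloor\quad(0\le k\le m),\qquad d_k=q_{k-1}-q_k\quad(1\le k\le m).$$

Consecutive numbers inside the floor brackets differ by at most $1$, so $d_k\in\{-1,0,1\}$. Since $q_m=0$, we have $q_j=\sum_{k>j}d_k$.

If $d_k=1$, start $h_k^+$ at $\kappa e^{k\delta/\tau}$. If $d_k=-1$, start $h_k^-$ at that value. Start all remaining hidden units at $0$, and set $u(0)=f(0)$. By eqns (7) and (11),

$$v(t)=M\delta\sum_{k=1}^m d_k\,\varphi\!\left(\frac{k\delta-t}{\tau}\right). \tag{12}$$

*Step 3. The error.*

Given $t\in I$, choose $j\in\{0,\dots,m\}$ with $|t-j\delta|\le\delta/2$. By eqn (10), the value of $\varphi$ in eqn (12) is within $1/m$ of $1$ for $k>j$, and within $1/m$ of $0$ for $k<j$. The term $k=j$, if present, has modulus at most $1$. The sum is therefore within $2$ of $\sum_{k>j}d_k=q_j$, and

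$$\begin{aligned}|v(t)-f(t)-\tau\dot f(t)|&\le|v(t)-M\delta q_j|+|M\delta q_j-f(j\delta)|+|f(j\delta)-f(t)|+\tau|\dot f(t)|\\&\le2M\delta+M\delta+\tfrac12M\delta+\tfrac12M\delta=4M\delta.\end{aligned}$$

The Lemma gives $\max_I|u-f|\le4M\delta<\varepsilon/\sqrt n$. Q.E.D.

**REMARKS.**

1. The proof uses only the bounds (9), so the same network serves all vector fields with the same $M$. One may take $N=2n\bigl(\lfloor4\sqrt n\,M(T+1)/\varepsilon\rfloor+1\bigr)$. Neither $F$ nor $\sigma$ is differentiated. In particular, we do not need $\sigma'$ to be bounded, which Step 2 of the original proof uses.

2. The network replays a trajectory stored in its initial state. That state can be very large and depends discontinuously on $x(0)$, and $\tau$ is small. Theorem 1 permits all of this. Theorem 3 applies when a given $\tau$ or an affine initialization is wanted, but it gives no bound on $N$.

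3. The zero blocks in eqn (2) are inessential. Changing every weight by at most $\gamma$ adds to each equation a term of modulus at most $c=(n+N)\gamma\sup|\sigma|$. By the integration in the Lemma, each hidden state moves by at most $\tau c$. As $\sigma$ is uniformly continuous, the same integration shows that the change in $u$ tends to $0$ with $\gamma$, uniformly in time and in the initial state. Since $4\sqrt n\,M\delta<\varepsilon$, all weights can be made nonzero without losing eqn (5).

***Proof of Theorem 2.*** Continue each curve by the constant $x(T)$ for $t>T$. Choose $\gamma>0$ so that $|x(s)-x(t)|\le\varepsilon/2$ for all curves of the family whenever $|s-t|\le\gamma$. The averages

$$\bar x(t)=\frac1\gamma\int_t^{t+\gamma}x(s)\,ds$$

are uniformly bounded $C^1$-curves, with $|\bar x-x|\le\varepsilon/2$ and $|\dot{\bar x}|\le\varepsilon/(2\gamma)$. Their coordinates thus satisfy eqn (9) with a common $M$. Apply the construction above to them with accuracy $\varepsilon/2$. Q.E.D.

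***Proof of the Corollary.*** The curves $\sigma^{-1}\circ x$ are uniformly bounded and equicontinuous, because $\sigma^{-1}$ is continuous on the given compact set. Apply Theorem 2 to them with sufficiently small error, and use the uniform continuity of $\sigma$. Q.E.D.

***Proof of Theorem 3.*** We keep the form (2) and adapt the duality method of Cybenko (1989) and Hornik (1991) to units without biases. Unlike the preceding proofs, this one uses textbook functional analysis and the uniqueness of solutions for $C^1$ vector fields.

*Step 1.*

Let $X$ be the set of all solutions $x:I\to\tilde K$ of $\dot x=F(x)$, with the uniform metric. These curves are uniformly bounded and uniformly Lipschitz, and the equation $x(t)=x(0)+\int_0^tF(x(s))\,ds$ passes to uniform limits. By the Arzelà–Ascoli theorem, $\Omega=X\times I$ is compact. Define a continuous mapping $y:\Omega\to\mathbf R^{n+1}$ by

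$$y(x,t)=e^{-t/\tau}\,(x(0),1).$$

It is injective, since $y$ determines $t$ and $x(0)$, and $x(0)$ determines $x$. By the Stone–Weierstrass theorem, the polynomials in $y$ are dense in $C(\Omega)$.

*Step 2.*

We claim that the span $S$ of the functions $\sigma(w\cdot y)$, $w\in\mathbf R^{n+1}$, is dense in $C(\Omega)$. By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed Borel measure $\mu$ on $\Omega$ that annihilates $S$ is zero.

The set $V=\{w: w\cdot y>0\text{ on }\Omega\}$ is open and contains $(0,\dots,0,1)$. Fix $w\in V$ and put $\ell=\log(w\cdot y)\in C(\Omega)$. For each real $r$,

$$\varphi(r+\ell)=\frac{\sigma(\kappa e^rw\cdot y)-\sigma(0\cdot y)}{\Delta}\in S,$$

so $\int\varphi(r+\ell)\,d\mu=0$. Differentiate in $r$, multiply by $e^{-i\xi r}$ with $\xi$ real, and integrate over $r$. Since $\varphi'\ge0$ and $\int\varphi'=1$, Fubini's theorem applies and gives

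$$\left(\int_{\mathbf R}e^{-i\xi r}\varphi'(r)\,dr\right)\left(\int_\Omega e^{i\xi\ell}\,d\mu\right)=0. \tag{13}$$

The first factor is continuous and equals $1$ at $\xi=0$, so the second vanishes for small real $\xi$. The second factor is entire in $\xi$, because $\ell$ is bounded. Hence it vanishes for all complex $\xi$. Taking $\xi=-ik$ yields

$$\int_\Omega(w\cdot y)^k\,d\mu=0\qquad(k=0,1,2,\dots;\ w\in V).$$

The left-hand side is a polynomial in $w$ that vanishes on a nonempty open set, so all its coefficients vanish. Thus $\mu$ annihilates every monomial in $y$, and $\mu=0$ by Step 1.

*Step 3.*

Apply Step 2 to each coordinate of the continuous mapping $(x,t)\mapsto x(t)+\tau F(x(t))$. We obtain $a_j\in\mathbf R^n$ and $w_j=(b_j,\theta_j)\in\mathbf R^n\times\mathbf R$ such that

$$\max_{(x,t)\in\Omega}\left|\sum_{j=1}^Na_j\,\sigma(w_j\cdot y(x,t))-x(t)-\tau\dot x(t)\right|<\varepsilon. \tag{14}$$

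Let $A$ have columns $a_j$, let $B$ have rows $b_j$, and let $\theta=(\theta_j)$. If $h(0)=Bx(0)+\theta$, then eqn (3) gives $h_j(t)=w_j\cdot y(x,t)$, so the sum in eqn (14) is $v(t)$. With $u(0)=x(0)$, the Lemma gives eqn (5). Q.E.D.

## 7. CONCLUSIONS

The theorem of Funahashi and Nakamura follows from rounding a Lipschitz function to a staircase, assigning a decaying hidden unit to each step, and integrating one linear equation. The network is explicit, and it depends on the dynamical system only through the dimension and a bound on position and speed.

The proofs also show that approximation in finite time from a chosen initial state needs no feedback between units, even when that state must be affine in the initial point. Measuring what feedback contributes requires a stronger demand, such as accuracy over unbounded time.
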